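# On the Price of Reinsuring Risks Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

In de Finetti's reinsurance problem the risks are independent and each contract depends on its own risk only. Recent work solves the problem when every contract may depend on the whole portfolio. We determine exactly how much this freedom can be worth. Suppose that an arbitrary treaty on independent risks leaves a retained loss with quantile function $Q$. Then ordinary excess-of-loss contracts with the same premiums leave a retained loss that is smaller in convex order than $\sum_j V_jQ(V_j)$, where the $V_j$ are the running products of independent uniform variables. This bound is best possible for every $Q$ and every law-invariant, lower semi-continuous convex risk measure, even when the separate contracts are chosen optimally. We evaluate it in closed form for the variance. For the conditional value at risk (CVaR) we obtain the sharp ratio of the two optimal values, and a sharp refinement for bounded claims. For both criteria we also give bounds under arbitrary dependence.

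## 1 Introduction

An insurer usually reinsures each line of business by a contract that refers to the claims of that line alone. De Finetti (1940) studied this arrangement for independent risks, quota shares and the variance. Later work showed that excess-of-loss contracts are the best separate contracts under independence and under several forms of positive dependence; see Ohlin (1969), Denuit and Vermandele (1998), and Cai and Wei (2012). Guerra and de Moura (2021) treat separate contracts under general dependence.

Acciaio, Albrecher and García Flores (2025) allow each indemnity to depend on all the claims, with the stated aim of learning whether this leads to better solutions. Our starting point is Shyamalkumar and Wang (2026). They formulate this generalized problem in terms of random vectors, develop its duality for convex risk functionals, and give the optimal treaties for the variance, the CVaR and the value at risk (VaR). For the variance, with the risks listed by increasing safety loading, the optimal indemnities have the form
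$$R_i=\Big(\sum_{l\ge i}X_l-d_i\Big)_+\wedge X_i. \tag{1}$$

These results describe the optimal treaty but do not measure its advantage. The advantage matters because (1) makes one reinsurer's payment depend on business that it does not cover. We therefore ask how much more risk an insurer may have to carry, for the same outlay, if it uses separate contracts.

Let $\mathbf X=(X_1,\dots,X_n)$ be non-negative integrable risks with safety loadings $\beta_i>0$. A *treaty* is any random vector $\mathbf R$ with $0\le R_i\le X_i$. It may use outside information or randomization. It is *separate* if each $R_i$ is a function of $X_i$. Its retained loss and its cost are
$$Z_{\mathbf R}:=\sum_{i=1}^n(X_i-R_i),\qquad f(\mathbf R):=\sum_{i=1}^n\beta_i\,\mathbb E R_i .$$
For a risk functional $\rho$ and a budget $b\ge0$, we compare the efficient frontiers
$$\Phi(b):=\inf\{\rho(Z_{\mathbf R}):f(\mathbf R)\le b\},\qquad 
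\Phi_{\rm sep}(b):=\inf\{\rho(Z_{\mathbf R}):f(\mathbf R)\le b,\ \mathbf R\text{ separate}\}.$$

Our main result, Theorem 1, answers the question for independent risks and all convex criteria at once. To each law $\nu$ of the retained loss it attaches an explicit infinitely divisible variable $D_\nu$. Separate contracts can always achieve $\rho(D_\nu)$, and on some portfolios they can achieve essentially nothing better. The bound does not involve the number of risks, their distributions or their loadings.

Theorems 2 and 3 go further for the variance and the CVaR, and they include dependent risks. The table lists four of the resulting sharp bounds. In it, $D$ has the Dickman distribution and $\varepsilon=1-\alpha$.

| | Independent risks | Arbitrary dependence |
|---|---|---|
| Least variance with separate contracts, if some treaty retains a constant $m$ | $\dfrac{n-1}{2n}\,m^2$ | $\dfrac{n-1}{4}\,m^2$ |
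| $\Phi_{\rm sep}/\Phi$ for ${\rm CVaR}_\alpha$ | ${\rm CVaR}_\alpha(D)$, over all $n$ | $\dfrac{n-\varepsilon}{1+(n-2)\varepsilon}$ |

The closest earlier bound that we know is the decoupling inequality of Makarychev and Sviridenko (2018). In our setting it bounds the separately retained loss by $P\cdot Z_{\mathbf R}$ in convex order, where $P$ is an independent Poisson variable with mean one. This is not sharp here; for a constant retention it gives twice the correct variance. Pemantle (1996) solved the analogous extremal problem for increasing $\sigma$-fields and a constant sum. Convergence and integrability of conditional expectations given independent $\sigma$-fields were studied by Basterfield (1972) and by Bryc and Kwapień (1979).

We borrow three ideas. The priority rules in our proofs are the hierarchical allocations of auction theory (Border, 1991). The Bernoulli variables in our extremal portfolio are a familiar source of the Dickman law (Hwang and Tsai, 2002). For dependent risks we use a maximal inequality of Dubins and Pitman (1980) and its extremal example.

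**Notations:** We write $\le_{\rm st}$ and $\le_{\rm cx}$ for the usual stochastic order and the convex order; see Shaked and Shanthikumar (2007) for their basic properties. We apply these orders, and $\rho$, to random variables and to laws alike. The left-continuous quantile function of $Z$ is $Q_Z$. Given a treaty $\mathbf R$, we always write
$$Y_i:=X_i-R_i,\qquad Z:=\sum_iY_i,\qquad T_i:=\mathbb E(Y_i\mid X_i),\qquad T:=\sum_iT_i .$$
Thus $T$ is the retained loss of the separate treaty $(\mathbb E(R_i\mid X_i))_{i\le n}$, which has the same cost as $\mathbf R$.

## 2 Optimal Reinsurance Problem – Two Classes of Treaties

Call $\rho:L^1\to(-\infty,\infty]$, defined over an atomless probability space, *admissible* if it has the following properties:

- It is law-invariant, convex and lower semi-continuous in $L^1$.
- It is finite on bounded variables.
- It satisfies $\rho(Z+c)\ge\rho(Z)$ for all constants $c\ge0$.

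The first property implies that $\rho$ preserves the convex order (Bellini et al., 2021). The variance and the standard deviation are admissible. So is every law-invariant, lower semi-continuous convex risk measure.

Let $V_j$ be the product of the first $j$ terms of a sequence of independent uniform variables on $(0,1)$. Equivalently, $V_1>V_2>\cdots$ are the points of a Poisson process on $(0,1)$ with intensity $dv/v$. For a law $\nu$ on $[0,\infty)$ with finite mean and quantile function $Q$, define
$$D_\nu:=\sum_{j\ge1}V_j\,Q(V_j).$$
Campbell's formulas give
$$\mathbb E D_\nu=\int_0^1Q(v)\,dv,\qquad {\rm Var}(D_\nu)=\int_0^1vQ(v)^2\,dv,\qquad 
\log\mathbb E e^{sD_\nu}=\int_0^1\big(e^{svQ(v)}-1\big)\frac{dv}{v}. \tag{2}$$
For $\nu=\delta_1$ we obtain $D:=\sum_jV_j$, which has the Dickman distribution.

**Theorem 1.** *Let $\nu$ be a law on $[0,\infty)$ with finite mean.*

*i. Let the risks be independent, and let $\mathbf R$ be any treaty with $Z\le_{\rm cx}\nu$. Choose $d_i\in[0,\infty]$ with $\mathbb E(X_i-d_i)_+=\mathbb ER_i$. Then*
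$$\sum_{i=1}^nX_i\wedge d_i\ \le_{\rm cx}\ T\ \le_{\rm cx}\ D_\nu .$$
*In particular, $\Phi_{\rm sep}(f(\mathbf R))\le\rho(D_\nu)$ for all loadings and every admissible $\rho$.*

*ii. For each $n$ there are $n$ independent risks, each taking at most two values, and a treaty $\mathbf R^{(n)}$ with $Z_{\mathbf R^{(n)}}\le_{\rm cx}\nu$, with the following property. For every admissible $\rho$, the loadings can be chosen so that*
$$\lim_{n\to\infty}\Phi_{\rm sep}\big(f(\mathbf R^{(n)})\big)=\rho(D_\nu).$$

*iii. Let $\rho$ be admissible and coherent. The least constant $K(\rho)\le\infty$ such that $\Phi_{\rm sep}\le K(\rho)\,\Phi$ for all portfolios of independent risks and all loadings is*
$$K(\rho)=\sup\Big\{\frac{\rho(D_\nu)}{\rho(\nu)}:0<\rho(\nu)<\infty\Big\}.$$

The proof rests on the next lemma. It represents each of finitely many independent variables by the largest point of a Poisson process, and then merges these processes into one.

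**Lemma 1.** *Let $T_1,\dots,T_n$ be independent, and let $w:\mathbb R\to[0,\infty)$ be bounded and non-decreasing. Put $W:=w(\sum_iT_i)$ and $F_i:=\mathbb E(W\mid T_i)$, and let $F_{(1)}\ge\dots\ge F_{(n)}$ be the $F_i$ in decreasing order.*

*For each $\delta>0$ there are a bounded non-decreasing function $H:(0,1)\to[\mathbb EW,\infty)$ and a copy $\widetilde W$ of $W$, defined jointly with the process $(V_j)$, such that:*

*a. $F_{(l)}\le_{\rm st}H(V_l)$ for $l=1,\dots,n$.*

*b. For every measurable $k\ge0$ with $\int_0^1k(v)\,dv/v<\infty$,*
$$\int_0^1k(v)H(v)\frac{dv}v\ \le\ \mathbb E\Big(\widetilde W\sum_jk(V_j)\Big)+\delta\int_0^1k(v)\frac{dv}v .$$

*Proof.* Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes on $(0,1)$ with intensity $du/u$, and let $U_i$ be the largest point of $\Pi_i$. The $U_i$ are independent and uniform. Put
$$\widetilde W:=w\Big(\sum_iQ_{T_i}(U_i)\Big),\qquad 
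\varphi_i(u):=\mathbb E\,w\Big(Q_{T_i}(u)+\sum_{l\ne i}Q_{T_l}(U_l)\Big).$$
Each $\varphi_i$ is non-decreasing, and $(\varphi_i(U_i))_{i\le n}$ has the law of $(F_i)_{i\le n}$. Define
$$\psi_i(u):=\mathbb E\,\varphi_i(U_i\vee u)+\delta u .$$
This function is bounded and strictly increasing, and it satisfies $\psi_i\ge\varphi_i$ and $\psi_i\ge\mathbb EW$. Hence the distribution function $G_i$ of $\psi_i(U_i)$ is continuous, and $\{u:\psi_i(u)>y\}$ is an interval with endpoints $G_i(y)$ and $1$.

Let $G:=\prod_iG_i$, the distribution function of $\max_i\psi_i(U_i)$, and let $H$ be its quantile function. Then $H$ is bounded, $H\ge\mathbb EW$, and $G(H(v))=v$. In particular, $H$ takes its values in the open half-line $J:=\{G>0\}$.

Consider the numbers $\psi_i(u)$, for $i\le n$ and $u\in\Pi_i$, that lie in $J$. They form a Poisson process on $J$. Its intensity $\mu$ satisfies, for $y\in J$,
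$$\mu(y,\infty)=-\sum_i\log G_i(y)=-\log G(y)=\int_{\{v:H(v)>y\}}\frac{dv}v .$$
So $\mu$ is the image of $dv/v$ under $H$. It follows that applying $G$ to these numbers produces a Poisson process $V_1>V_2>\cdots$ with intensity $dv/v$. Almost surely, the numbers themselves are $H(V_1)>H(V_2)>\cdots$.

Each $\psi_i(U_i)$ is either one of these numbers or lies below all of them, and different indices give different numbers. The $l$-th largest of the $\psi_i(U_i)$ is therefore at most $H(V_l)$. Since $\varphi_i\le\psi_i$, this proves (a).

For (b) we use the Mecke equation (Last and Penrose, 2017, Theorem 4.1). It states that, for a Poisson process $\Pi$ with intensity $\lambda$ and measurable $g\ge0$,
$$\mathbb E\sum_{u\in\Pi}g(u,\Pi)=\int\mathbb E\,g(u,\Pi\cup\{u\})\,\lambda(du).$$
Adding the point $u$ to $\Pi_i$ replaces $U_i$ by $U_i\vee u$. The mean of $\widetilde W$ then becomes $\mathbb E\varphi_i(U_i\vee u)$, which is at least $\psi_i(u)-\delta$. Therefore
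$$
\begin{aligned}
\mathbb E\Big(\widetilde W\sum_jk(V_j)\Big)
&=\sum_i\int_{\{\psi_i\in J\}}k\big(G(\psi_i(u))\big)\,\mathbb E\varphi_i(U_i\vee u)\,\frac{du}u\\
&\ge\int_Jk(G(y))\,(y-\delta)\,\mu(dy)\\
&=\int_0^1k(v)\,(H(v)-\delta)\,\frac{dv}v .\qquad\blacksquare
\end{aligned}
$$

*Proof of Theorem 1.* Let $Q$ be the quantile function of $\nu$, and let $m$ be its mean.

**Proof of i.:** Lemma 2 of the Appendix gives $X_i\wedge d_i\le_{\rm cx}T_i$. The convex order is preserved by sums of independent variables, so the first inequality follows.

For the second, fix $a\in\mathbb R$ and $\delta>0$, and apply Lemma 1 with $W=\mathbf 1\{T>a\}$. By independence, $F_i=\mathbb E(W\mid X_i)$. Hence $\mathbb E(WT_i)=\mathbb E(F_iT_i)=\mathbb E(F_iY_i)$. As the $Y_i$ are non-negative,
$$\mathbb E(WT)=\mathbb E\sum_iF_iY_i\le\mathbb E\big(Z\,F_{(1)}\big)\le\int_0^1Q_Z(v)H(v)\,dv\le\int_0^1Q(v)H(v)\,dv .$$
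The second inequality uses the Hardy–Littlewood rearrangement inequality and Lemma 1(a), where $V_1$ is uniform. The third holds because $H$ is non-negative and non-decreasing, and $\int_p^1Q_Z\le\int_p^1Q$ for all $p$.

By Lemma 1(b) with $k(v)=vQ(v)$, the last integral is at most $\mathbb E(\widetilde WD_\nu)+\delta m$. Since $\mathbb E\widetilde W=\mathbb EW$ and $0\le\widetilde W\le1$,
$$\mathbb E(T-a)_+=\mathbb E\big(W(T-a)\big)\le\mathbb E\big(\widetilde W(D_\nu-a)\big)+\delta m\le\mathbb E(D_\nu-a)_++\delta m .$$
Let $\delta\downarrow0$. As $\mathbb ET=m=\mathbb ED_\nu$, we obtain $T\le_{\rm cx}D_\nu$.

**Proof of ii.:** For $i=1,\dots,n$, put
$$I_i:=\Big(\frac{i-1}n,\frac in\Big],\qquad B_i:=\mathbf 1\{V_j\in I_i\text{ for some }j\},\qquad x_i:=n\int_{I_i}Q(v)\,dv. \tag{3}$$
The $B_i$ are independent, with $\mathbb P(B_i=1)=1/i$. Let $X_i:=x_iB_i$. The treaty $\mathbf R^{(n)}$ retains the claim with the largest index and cedes all the others:
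$$Y_i:=X_i\,\mathbf 1\{B_{i+1}=\dots=B_n=0\}.$$
Its retained loss equals $x_i$ when $V_1\in I_i$. It is thus a conditional expectation of $Q(V_1)$, which has law $\nu$, and so $Z\le_{\rm cx}\nu$.

We have $\mathbb P(B_{i+1}=\dots=B_n=0)=i/n$. The variable $T$ for this treaty is therefore
$$T^{(n)}=\sum_{i=1}^n\frac in\,x_iB_i. \tag{4}$$
Almost surely, every $V_j$ is a continuity point of $Q$. Any fixed finite set of the $V_j$ lies in distinct cells $I_i$ once $n$ is large. The coefficient in (4) of the cell containing $V_j$ tends to $V_jQ(V_j)$. Hence $\liminf_nT^{(n)}\ge D_\nu$ almost surely.

Since $T^{(n)}$ and $D_\nu$ have the same mean, dominated convergence gives
$$\mathbb E|D_\nu-T^{(n)}|=2\,\mathbb E(D_\nu-T^{(n)})_+\to0 .$$
Lower semi-continuity and part i now yield $\rho(T^{(n)})\to\rho(D_\nu)$. By Lemma 3 of the Appendix, there are loadings for which
$$\rho(T^{(n)})-\tfrac1n\le\Phi_{\rm sep}\big(f(\mathbf R^{(n)})\big)\le\rho(T^{(n)}),$$
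and the claim follows.

**Proof of iii.:** If $\rho(D_\nu)\le K\rho(\nu)$ for all $\nu$, then part i, applied to each treaty within the budget, gives $\Phi_{\rm sep}\le K\Phi$. Conversely, the portfolios of part ii satisfy $\Phi(f(\mathbf R^{(n)}))\le\rho(\nu)$. So the inequality $\Phi_{\rm sep}\le K\Phi$ forces $\rho(D_\nu)\le K\rho(\nu)$. $\blacksquare$

**Remark 1.** For the risks in (3), every separate contract is a quota share. The worst case thus occurs inside de Finetti's original model. The upper bound also extends beyond the expected value principle. Since $\mathbb E(R_i\mid X_i)\le_{\rm cx}R_i$, the treaty that retains $T$ costs no more than $\mathbf R$ under any premium principles that preserve the convex order.

**Remark 2.** Let $\rho(Z)=\int_0^\infty g(\mathbb P(Z>t))\,dt$ for $Z\ge0$, where $g$ is a continuous concave distortion function. Put $S_p:=\sum_jV_j\mathbf 1\{V_j>1-p\}$. Then
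$$K(\rho)=\sup_{0<p\le1}\frac{\rho(S_p)}{g(p)} .$$
Indeed, Bernoulli laws $\nu$ show that $K(\rho)$ is at least this supremum. For the converse, write $D_\nu=\int_0^\infty S_{\nu(t,\infty)}\,dt$. As $\rho$ is a supremum of expectations, $\rho(D_\nu)\le\int_0^\infty\rho(S_{\nu(t,\infty)})\,dt$. The right side is at most the supremum times $\rho(\nu)$.

## 3 Variance as the Criterion

A general treaty can make the retained loss constant, so no bound on a ratio is possible for the variance. The appropriate bound involves the retained mean.

For $m>0$ and $\sigma\ge0$, let $L\ge0$ and $\Sigma(m,\sigma)$ be given by
$$\frac{\sinh(L/2)}{L/2}=\sqrt{1+\frac{\sigma^2}{m^2}},\qquad \Sigma(m,\sigma):=m^2\,\frac{e^L-1-L}{L^2}.$$
When $\sigma=0$, these are read as $L=0$ and $\Sigma(m,0)=m^2/2$.

**Theorem 2.** *Let $\rho$ be the variance, and let $\mathbf R$ be a treaty on $n$ risks with $\mathbb EZ=m>0$ and ${\rm Var}(Z)\le\sigma^2<\infty$.*

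*i. If the risks are independent, then*
$$\Phi_{\rm sep}(f(\mathbf R))\le{\rm Var}(T)\le\int_0^1vQ_Z(v)^2\,dv-\frac{m^2}{2n}\le\Sigma(m,\sigma)-\frac{m^2}{2n}.$$
*For all $m$ and $\sigma$, the supremum of the left side over all $n$, independent risks, loadings and such treaties equals $\Sigma(m,\sigma)$.*

*ii. Under arbitrary dependence,*
$$\Phi_{\rm sep}(f(\mathbf R))\le{\rm Var}(T)\le\frac14\Big(\sigma+\sqrt{(n-1)m^2+n\sigma^2}\Big)^2 .$$

*iii. For $\sigma=0$, the bounds on $\Phi_{\rm sep}(f(\mathbf R))$ are $(n-1)m^2/(2n)$ and $(n-1)m^2/4$. Both are best possible for every $n$.*

*Proof.* The inequality $\Phi_{\rm sep}(f(\mathbf R))\le{\rm Var}(T)$ holds because $T$ is retained by a separate treaty of cost $f(\mathbf R)$.

**Proof of i.:** Write $Q=Q_Z$ and $F_i:=T_i-\mathbb ET_i$. Let $U_1,\dots,U_n$ be independent uniform variables, fix $\delta>0$, and put
$$\psi_i(u):=Q_{F_i}(u)+\delta u,\qquad M:=\max_i\psi_i(U_i).$$
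Let $G_i$ and $G$ be the distribution functions of $\psi_i(U_i)$ and $M$. They are continuous. Hence $G(M)$ is uniform, and the maximum is almost surely attained by one index only. By independence and the rearrangement inequality,
$${\rm Var}(T)=\sum_i\mathbb E(F_iY_i)\le\mathbb E\big(Z\max_iF_i\big)\le\mathbb E\big(Q(G(M))\,M\big). \tag{5}$$

Given $U_i=u$, index $i$ attains the maximum with probability $p_i(u):=\prod_{l\ne i}G_l(\psi_i(u))$. In that case $G(M)=u\,p_i(u)$. Define the non-negative, non-decreasing functions
$$q_i(u):=p_i(u)\,Q(u\,p_i(u)).$$
Splitting expectations according to the maximizing index, we find
$$\mathbb E\big(Q(G(M))M\big)=\sum_i\int_0^1\psi_iq_i,\qquad 
\sum_i\int_0^1q_i=m,\qquad 
\sum_i\int_0^1u\,q_i(u)^2du=\int_0^1vQ(v)^2dv. \tag{6}$$

Monotonicity of $q_i$ gives
$$\Big(\int_0^1q_i\Big)^2=2\int_0^1q_i(u)\int_u^1q_i(s)\,ds\,du\ge2\int_0^1(1-u)\,q_i(u)^2du .$$
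Therefore ${\rm Var}(q_i(U_i))\le\int_0^1u\,q_i(u)^2du-\frac12(\int_0^1q_i)^2$. Summing over $i$, and using (6) and the Cauchy–Schwarz inequality,
$$\sum_i{\rm Var}(q_i(U_i))\le A:=\int_0^1vQ(v)^2dv-\frac{m^2}{2n}.$$
The $F_i$ are centered, so (5) and (6) imply
$${\rm Var}(T)\le\sum_i{\rm Cov}\big(Q_{F_i}(U_i),q_i(U_i)\big)+\delta m\le\sqrt{A\,{\rm Var}(T)}+\delta m .$$
Letting $\delta\downarrow0$ proves ${\rm Var}(T)\le A$.

It remains to maximize $\int_0^1vQ(v)^2dv$. If $\sigma=0$, then $Q\equiv m$ and the integral equals $m^2/2$. Otherwise put $C:=1/(1-e^{-L})>1$, so that $\int_0^1dv/(C-v)=L$. The Cauchy–Schwarz inequality gives $m^2\le L\int_0^1(C-v)Q(v)^2dv$, that is,
$$\int_0^1vQ(v)^2dv\le C\,\mathbb EZ^2-\frac{m^2}L. \tag{7}$$
By the definition of $L$,
$$\mathbb EZ^2\le m^2+\sigma^2=\frac{m^2(e^L-1)(1-e^{-L})}{L^2}.$$
So the right side of (7) is at most $\Sigma(m,\sigma)$.

Equality holds for $Q(v)=m/(L(C-v))$, which is the quantile function of a law $\nu$ with mean $m$ and variance $\sigma^2$. When $\sigma=0$, take $\nu=\delta_m$. In both cases (2) gives ${\rm Var}(D_\nu)=\Sigma(m,\sigma)$, and Theorem 1(ii) identifies the supremum.

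**Proof of ii.:** Let $P_i$ be the conditional expectation given $X_i$. It is an orthogonal projection in $L^2$, so $2P_i-I$ is an isometry. We have
$$2(T-m)=(Z-m)+\sum_i(2P_i-I)(Y_i-\mathbb EY_i),$$
and hence $2\sqrt{{\rm Var}(T)}\le\sigma+\sum_i\sqrt{{\rm Var}(Y_i)}$. Since $\sum_iY_i^2\le Z^2$ and $\sum_i(\mathbb EY_i)^2\ge m^2/n$,
$$\Big(\sum_i\sqrt{{\rm Var}(Y_i)}\Big)^2\le n\sum_i{\rm Var}(Y_i)\le n(m^2+\sigma^2)-m^2 .$$

**Proof of iii.:** We may take $m=1$ and $n\ge2$. For independent risks, use (4) with $x_i=1$. Then
$${\rm Var}(T^{(n)})=\sum_{i=1}^n\frac{i-1}{n^2}=\frac{n-1}{2n},$$
and Lemma 3 applies.

For dependent risks we adapt the extremal example of Dubins and Pitman (1980). Let $A_1,\dots,A_n$ partition the sample space, with $\mathbb P(A_1)=p\in(0,1)$ and the other sets equally likely. Put
$$X_i:=\mathbf 1_{A_1\cup A_i},\qquad Y_i:=\mathbf 1_{A_i}. \tag{8}$$
Then $Z=1$, $T_1=X_1$, and $T_i=\frac{1-p}{1+(n-2)p}X_i$ for $i\ge2$. Consequently
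$$T=\frac{n-p}{1+(n-2)p}\ \text{ on }A_1,\qquad T=\frac{1-p}{1+(n-2)p}\ \text{ off }A_1. \tag{9}$$
For $p=1/n$ this reads $T=\frac12+\frac n2\mathbf 1_{A_1}$, which has variance $(n-1)/4$. Condition (11) of Lemma 3 holds with $s_i=2\,{\rm Cov}(T,X_i)$, which is non-negative because $X_i=1$ on $A_1$. That lemma completes the proof. $\blacksquare$

**Remark 3.** Inequality (7) holds for every $L>0$. With $L=1$, it shows that independent risks satisfy
$$\mathbb ET^2\le\frac e{e-1}\,\mathbb EZ^2 .$$
The equality case of (7), together with the portfolios (3), shows that this constant is best possible.

## 4 Conditional Value at Risk as the Criterion

Fix $\alpha\in(0,1)$, put $\varepsilon:=1-\alpha$, and let
$$\rho(Z)={\rm CVaR}_\alpha(Z):=\frac1\varepsilon\int_\alpha^1Q_Z(v)\,dv.$$

The worst case for this criterion involves single claims as large as the whole retention. To treat smaller claims as well, let $N_v$ be a Poisson variable with mean $-\log v$. For $c\ge0$, define
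$$\kappa_c(v):=\mathbb E\big(1\wedge(c-N_v)_+\big),\qquad D^{(c)}:=\sum_j\kappa_c(V_j).$$
For $c\le1$ we have $D^{(c)}=cD$.

We use the following inequality of Dubins and Pitman (1980); see also Burdzy and Pitman (2020, Section 2). If $0\le\xi\le1$ and $\mathbb E\xi=p\in(0,1)$, then for arbitrary $\sigma$-fields $\mathcal F_1,\dots,\mathcal F_n$,
$$\mathbb E\max_i\mathbb E(\xi\mid\mathcal F_i)\le\frac{p(n-p)}{1+(n-2)p}.$$

**Theorem 3.** *Let $\rho={\rm CVaR}_\alpha$. Each of the following bounds is best possible.*

*i. For any number of independent risks,*
$$\Phi_{\rm sep}\le{\rm CVaR}_\alpha(D)\,\Phi .$$

*ii. Fix $c>0$. For any number of independent risks with $X_i\le1$, and any treaty with ${\rm CVaR}_\alpha(Z)\le c$,*
$$\Phi_{\rm sep}(f(\mathbf R))\le{\rm CVaR}_\alpha\big(D^{(c)}\big).$$

*iii. Fix $n$. For $n$ risks with arbitrary dependence,*
$$\Phi_{\rm sep}\le\frac{n-\varepsilon}{1+(n-2)\varepsilon}\,\Phi .$$

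*Proof.* Recall that $\rho(\xi)$ is the maximum of $\mathbb E(W\xi)$ over all $W$ with $0\le W\le1/\varepsilon$ and $\mathbb EW=1$. The maximum is attained by a non-decreasing function of $\xi$.

Given a treaty, take such a maximizer $W=w(T)$ for $T$, and put $F_i:=\mathbb E(W\mid X_i)$. Let $q:=Q_Z(\alpha)$, so that $\rho(Z)=q+\mathbb E(Z-q)_+/\varepsilon$. Define $Y_i':=Y_i$ on $\{Z\le q\}$, and $Y_i':=qY_i/Z$ otherwise. Then $0\le Y_i'\le Y_i$ and $\sum_iY_i'=Z\wedge q$. Since $F_i\le1/\varepsilon$,
$$\rho(T)=\mathbb E\sum_iF_iY_i\le\mathbb E\sum_iF_iY_i'+\rho(Z)-q. \tag{10}$$
In particular, if $\mathbb E\max_iF_i\le K$ for some $K\ge1$, then
$$\rho(T)\le Kq+\rho(Z)-q\le K\rho(Z).$$

**Proof of i.:** Lemma 1 with $k(v)=v$ gives
$$\mathbb EF_{(1)}\le\int_0^1H(v)\,dv\le\mathbb E(\widetilde WD)+\delta\le\rho(D)+\delta .$$
So we may take $K=\rho(D)$. Sharpness follows from Theorem 1(iii) with $\nu=\delta_1$.

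**Proof of ii.:** Put $y_l:=1\wedge(q-l+1)_+$ for $l\ge1$, so that $\sum_ly_l=q$. As $0\le Y_i'\le1$ and $\sum_iY_i'\le q$,
$$\sum_iF_iY_i'\le\sum_{l\le n}y_lF_{(l)} .$$
The variable $V_l$ has density $\mathbb P(N_v=l-1)/v$, and $\kappa_q(v)=\sum_ly_l\,\mathbb P(N_v=l-1)$. Hence $\int_0^1\kappa_q(v)\,dv/v=q$, and the same identity holds with $c$ in place of $q$. By Lemma 1(a),
$$\mathbb E\sum_iF_iY_i'\le\sum_{l\ge1}y_l\,\mathbb EH(V_l)=\int_0^1\kappa_q(v)H(v)\frac{dv}v .$$
Now $q\le c$, so $\kappa_q\le\kappa_c$. Also $H\ge\mathbb EW=1$. Thus (10) and Lemma 1(b) give
$$\rho(T)\le\int_0^1\kappa_qH\,\frac{dv}v+\int_0^1(\kappa_c-\kappa_q)\frac{dv}v\le\int_0^1\kappa_cH\,\frac{dv}v\le\rho\big(D^{(c)}\big)+\delta c .$$
Letting $\delta\downarrow0$ proves the bound.

For sharpness, take $X_i:=B_i$ from (3), and use the treaty (1) with every $d_i=c$. Then
$$Y_i=B_i\Big(1\wedge\Big(c-\sum_{l>i}B_l\Big)_+\Big),\qquad Z=c\wedge\sum_iB_i\le c .$$
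For $v\in I_i$, the sum $\sum_{l>i}B_l$ is at most the number of points $V_j$ above $v$, which has the law of $N_v$. Hence $T_i\ge\kappa_c(v)B_i$ for every $v\in I_i$.

As in the proof of Theorem 1(ii), the variables $T=T^{(n)}$ satisfy $\liminf_nT^{(n)}\ge D^{(c)}$ almost surely. So $T^{(n)}\wedge D^{(c)}\to D^{(c)}$ in $L^1$, and $\liminf_n\rho(T^{(n)})\ge\rho(D^{(c)})$. Lemma 3 transfers this lower bound to $\Phi_{\rm sep}$.

**Proof of iii.:** The Dubins–Pitman inequality, applied to $\xi=\varepsilon W$, allows the choice $K=(n-\varepsilon)/(1+(n-2)\varepsilon)$. Sharpness is trivial for $n=1$. For $n\ge2$, take (8) with $p=\varepsilon$. Then $\rho(Z)=1$, while (9) gives $\rho(T)=K$. Now apply Lemma 3. $\blacksquare$

**Example 1.** Let $\alpha=0.99$. Tabulated values of the Dickman function give $\mathbb E(D-3)_+\approx0.00506$, so
$${\rm CVaR}_{0.99}(D)\le3+100\,\mathbb E(D-3)_+\approx3.51 .$$
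The Poisson bound quoted in the Introduction gives about $4.43$. Under arbitrary dependence, the sharp ratio is $9.25$ for ten risks and $50.5$ for one hundred, and it tends to $100$.

**Remark 4.** Since $\kappa_c\le1$, the variable $D^{(c)}$ has mean $c$ and variance at most $c$. Hence
$${\rm CVaR}_\alpha(D^{(c)})\le c+\sqrt{c\,\alpha/\varepsilon}.$$
For independent risks, the relative advantage of general treaties therefore vanishes when the largest possible claim is small compared with the risk limit.

**Remark 5.** Suppose that the risks are conditionally independent given an observable random vector $\Theta$, and that contracts of the form $r_i(X_i,\Theta)$ are allowed. Then the ratio in part i remains valid.

To see this, apply Theorem 1(i) to the retentions $Y_i'$, conditionally on $\Theta$. Since $D_\nu\le qD$ for every law $\nu$ on $[0,q]$, the sum $\sum_i\mathbb E(Y_i'\mid X_i,\Theta)$ is below $qD$ in the increasing convex order. The remainder $\sum_i\mathbb E(Y_i-Y_i'\mid X_i,\Theta)$ is non-negative with mean $\mathbb E(Z-q)_+$, so its CVaR is at most $\rho(Z)-q$. Subadditivity gives the claim.

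## 5 Conclusion

For independent risks, the map $\nu\mapsto D_\nu$ describes the exact worst-case loss from reinsuring each risk separately, under every admissible criterion. One set of excess-of-loss contracts achieves the guarantee for all these criteria at once. Under dependence the loss can be far larger, and Theorems 2 and 3 quantify the difference.

For a fixed number of risks, we have identified the exact worst case only in Theorem 2(iii) and Theorem 3(iii). The fixed-$n$ problem for a general criterion is not settled here.

Convexity cannot be dropped, as the VaR shows. Take independent Bernoulli$(1/2)$ risks with equal loadings, and fix $k$ with $2^{-k}\le1-\alpha$. Consider the treaty that cedes nothing when $X_1=\dots=X_k=1$ and cedes everything otherwise. Its retained loss has ${\rm VaR}_\alpha$ equal to zero and mean at least $2^{-k-1}n$.

A separate treaty of no greater cost retains $\sum_ia_iX_i$ with $0\le a_i\le1$. This sum has mean $\mu\ge2^{-k-1}n$ and variance at most $\mu/2$. By Chebyshev's inequality, its ${\rm VaR}_\alpha$ is at least $\mu/2$ for large $n$. At these budgets, $\Phi=0$ while $\Phi_{\rm sep}\to\infty$.

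## References

Acciaio, B., Albrecher, H. and García Flores, B. (2025). Optimal reinsurance from an optimal transport perspective. *Insurance: Mathematics and Economics*; arXiv:2312.06811.

Basterfield, J. G. (1972). Independent conditional expectations. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 21.

Bellini, F., Koch-Medina, P., Munari, C. and Svindland, G. (2021). Law-invariant functionals on general spaces of random variables. *SIAM Journal on Financial Mathematics* 12.

Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica* 59.

Bryc, W. and Kwapień, S. (1979). On the conditional expectation with respect to a sequence of independent $\sigma$-fields. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 46, 221–225.

Burdzy, K. and Pitman, J. (2020). Bounds on the probability of radically different opinions. *Electronic Communications in Probability* 25; arXiv:1903.07773.

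Cai, J. and Wei, W. (2012). Optimal reinsurance with positively dependent risks. *Insurance: Mathematics and Economics* 50.

de Finetti, B. (1940). Il problema dei pieni. *Giornale dell'Istituto Italiano degli Attuari* 11.

Denuit, M. and Vermandele, C. (1998). Optimal reinsurance and stop-loss order. *Insurance: Mathematics and Economics* 22.

Dubins, L. E. and Pitman, J. (1980). A maximal inequality for skew fields. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 52, 219–227.

Guerra, M. and de Moura, A. B. (2021). Reinsurance of multiple risks with generic dependence structures. *Insurance: Mathematics and Economics* 101; arXiv:2009.12274.

Hwang, H.-K. and Tsai, T.-H. (2002). Quickselect and the Dickman function. *Combinatorics, Probability and Computing* 11.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Makarychev, K. and Sviridenko, M. (2018). Solving optimization problems with diseconomies of scale via decoupling. *Journal of the ACM* 65; arXiv:1404.3248.

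Ohlin, J. (1969). On a class of measures of dispersion with application to optimal reinsurance. *ASTIN Bulletin* 5.

Pemantle, R. (1996). Maximum variation of total risk. *Statistics & Probability Letters* 28; arXiv:math/0404084.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Shyamalkumar, N. D. and Wang, T. (2026). On a class of optimal reinsurance problems. arXiv:2603.00813.

## 6 Appendix

The first lemma is classical (Ohlin, 1969).

**Lemma 2.** *Let $X$ be integrable, let $0\le Y\le X$, and suppose that $\mathbb E(X\wedge d)=\mathbb EY$ for some $d\in[0,\infty]$. Then $X\wedge d\le_{\rm cx}Y$.*

*Proof.* The means agree, so it suffices to show that $\mathbb E(X\wedge d\wedge t)\ge\mathbb E(Y\wedge t)$ for all $t$. For $t\le d$, this follows from $X\ge Y$. For $t>d$, the left side equals $\mathbb EY$. $\blacksquare$

The second lemma shows that, for two-point risks and suitable loadings, no separate treaty within the budget does appreciably better than the one that retains $T$.

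**Lemma 3.** *Let $\rho$ be admissible. Let $X_i=x_iB_i$, where $x_i\ge0$ and $B_i$ is the indicator of an event of probability $\pi_i>0$. Let $\mathbf R$ be a treaty, write $T_i=a_i^*B_i$, and put $h(\mathbf a):=\rho(\sum_ia_iB_i)$. Suppose that there are $s_1,\dots,s_n\ge0$ such that*
$$h(\mathbf a)\ge h(\mathbf a^*)+\sum_is_i(a_i-a_i^*)\qquad\text{for all }\mathbf a\in[0,\infty)^n. \tag{11}$$
*Then for every $\eta>0$ there are positive loadings for which*
$$\rho(T)-\eta\le\Phi_{\rm sep}(f(\mathbf R))\le\rho(T).$$
*Such numbers $s_i$ exist if $\rho$ is monotone or if the $B_i$ are independent.*

*Proof.* The upper bound holds for all loadings. For the lower bound, take $\beta_i:=(s_i+\tau)/\pi_i$, where $\tau>0$ and $\tau\sum_ix_i\le\eta$.

A separate treaty retains $\sum_ia_iB_i$ for some $a_i\in[0,x_i]$. Its cost is at most $f(\mathbf R)$ exactly when $\sum_i(s_i+\tau)(a_i-a_i^*)\ge0$. In that case (11) gives
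$$h(\mathbf a)\ge h(\mathbf a^*)-\tau\sum_i(a_i-a_i^*)\ge\rho(T)-\eta .$$

For the last assertion, we first check that $h$ is non-decreasing in each coordinate on $[0,\infty)^n$. This is clear if $\rho$ is monotone. Suppose instead that the $B_i$ are independent, and let $t\ge0$. Then $a_iB_i+t\pi_i\le_{\rm cx}(a_i+t)B_i$. Adding the other, independent, terms preserves this order, so
$$h(\mathbf a+t\mathbf e_i)\ge\rho\Big(\sum_la_lB_l+t\pi_i\Big)\ge h(\mathbf a).$$

In either case, $\mathbf a\mapsto h((a_1)_+,\dots,(a_n)_+)$ is finite, convex and non-decreasing on $\mathbb R^n$. It therefore has a subgradient at $\mathbf a^*$ with non-negative coordinates, and these coordinates satisfy (11). $\blacksquare$
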